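# The Price of the Heterogeneity Gap in Asynchronous Semi-Decentralized Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous semi-decentralized federated edge learning (SD-FEEL), an edge server mixes its model with its neighbors whenever its own cluster finishes an iteration. With Poisson clocks, the servers reach consensus at the spectral gap of the network weighted by the local speeds. We determine how much of this rate is lost under arbitrary clocks whose iteration lengths differ by a factor of up to $H$. With periodic deadlines, the best constant mixing weight loses a factor $\Theta(\log H)$ in the worst case. With arbitrarily varying speeds, discounting a neighbor by the power $\beta\in[0,2]$ of its staleness loses a factor $H^{|1-\beta|}$, up to logarithms. The harmonic discount is thus the only one of these that avoids a polynomial loss. As a consequence, we obtain a non-convex wall-clock guarantee for SD-FEEL on every connected network and every schedule.

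## I. Introduction

SD-FEEL trains a model over several edge servers, each of which coordinates a cluster of clients. Sun, Shao, Mao and Zhang [1] made it asynchronous by giving each server its own deadline and discounting stale neighbors during aggregation. Their bound grows polynomially with the heterogeneity gap $H$. It also contains a factor $1/(1-\rho_{\max})$, where $\rho_{\max}$ bounds the second eigenvalue of a single mixing matrix. This factor is infinite as soon as one aggregation leaves some server untouched. How fast such servers agree, and whether discounting helps, therefore remained unanswered. The choice of deadlines and the case of dynamic speeds were left as future work.

The natural benchmark comes from randomized gossip, whose rate under Poisson clocks is the spectral gap of the rate-weighted Laplacian [2]. Even, Hendrikx and Massoulié [3] argued that such a gap should govern asynchronous speed-up in general. They proved versions of this for a random loss-network protocol [3] and for Poisson clocks with message delays [4].

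For deterministic schedules, the general bounds we know lose polynomial factors. They involve either the squared number of nodes [5] or the squared length of a window in which the links are averaged [6], here $H^2$. Analyses of asynchronous decentralized SGD typically assume independent activations [7], or assume that products of mixing matrices contract [8]. The methods of [9] allow arbitrary speeds, but replace gossip by a pivot node and spanning trees.

In this paper, the *price* of a mixing rule is its consensus time multiplied by the speed-weighted spectral gap. We prove the following.

- With periodic deadlines, a constant weight of order $1/\log H$ has price $O(\log H)$ on every network. No constant weight does better in the worst case.
- With dynamic speeds, a per-link discount with exponent $\beta$ has worst-case price $H^{|1-\beta|}$, up to logarithms. For $\beta=1$ the rule has no parameters and follows the instantaneous spectral gap.
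- The rule of [1] has nearly linear or unbounded price, whichever staleness function is used.
- The upper bounds remain valid under gradient updates, which yields a training guarantee with no assumption on products of mixing matrices.

The rest of the paper is arranged as follows. Section II gives the model and Section III the algorithm. Section IV proves the upper bounds, Section V proves the lower bounds, and Section VI concludes.

## II. System Model

There are $D\ge2$ edge servers on a connected graph. Server $d$ has neighbors $\mathcal N_d$ and clients $\mathcal C_d$. The objective is $F=\sum_i m_iF_i$, where $m_i>0$ and $\sum_i m_i=1$. Put $\mu_d=\sum_{i\in\mathcal C_d}m_i$. On $\mathbb R^D$ we use the inner product $\langle x,y\rangle=\sum_d\mu_dx_dy_d$, its norm $\|\cdot\|$, and the projection $\Pi x=x-\langle x,\mathbf 1\rangle\mathbf 1$.

A *schedule* gives each server times $t_{d,0}\le0<t_{d,1}<t_{d,2}<\cdots$. Iteration $f=(d,n)$, $n\ge1$, occupies $I_f=[t_{d,n-1},t_{d,n}]$ and ends with an aggregation *event* at $t_f=t_{d,n}$. In sums over $f$, the letter $d$ denotes the server of $f$. Events are atomic, as in [1], and simultaneous events are processed in any order. We assume only that
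$$1\le |I_f|\le T_d\le H,$$
where $T_d$ is the deadline of server $d$. So the *heterogeneity gap* $H$ bounds the ratio of iteration lengths. The schedule is *periodic* if $|I_f|=T_d$ for all $f$. We write $K=1+\log_2H$, and $\lesssim$ hides universal constants.

Each link has a base weight $a_{dj}=a_{jd}>0$, with $\sum_ja_{dj}\le\mu_d/2$. For link rates $c_{dj}$, define
$$\operatorname{gap}(c)=\min_{\Pi x\ne0}\frac{\sum_{\{d,j\}}c_{dj}a_{dj}(x_d-x_j)^2}{\|\Pi x\|^2}.$$
Let $s_d(t)$ be the length of the iteration that server $d$ is running at time $t$. Our benchmarks are
$$\lambda_+=\operatorname{gap}\Big(\frac1{T_d}+\frac1{T_j}\Big),\qquad \lambda_-(t)=\operatorname{gap}\Big(\frac1{\max\{s_d(t),s_j(t)\}}\Big)\ \ge\ \lambda_-=\operatorname{gap}\Big(\frac1{\max\{T_d,T_j\}}\Big).$$
The first corresponds to Poisson server clocks of rates $1/T_d$. In the others, each link runs at the speed of its slower endpoint. For equal deadlines, $\lambda_+=2\lambda_-$.

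## III. Asynchronous Training in SD-FEEL

We keep the three steps of [1]. Server $d$ holds a model $\boldsymbol y_d$.

*1) Local Model Update:* In iteration $f$, client $i\in\mathcal C_d$ starts from the model last broadcast by $d$. It runs $\tau_{i,f}\ge1$ SGD steps with learning rate $\eta_i$ and reports the average $\boldsymbol g_{i,f}$ of its stochastic gradients. This is the normalization of [11].

*2) Intra-cluster Model Aggregation:* At time $t_f$, the server sets
$$\boldsymbol y_d\leftarrow\boldsymbol y_d+\boldsymbol b_f,\qquad \boldsymbol b_f=-\gamma|I_f|\sum_{i\in\mathcal C_d}\frac{m_i}{\mu_d}\,\boldsymbol g_{i,f}.$$
We scale by elapsed time, where [1] scales by the mean number of steps, so that fast clusters do not bias the objective. A similar rescaling is used for a single server in [12].

*3) Inter-cluster Model Aggregation:* The server picks weights $w_{f,j}\in(0,1]$. Each neighbor $j$ adds $w_{f,j}a_{dj}(\boldsymbol y_d-\boldsymbol y_j)/\mu_j$ to its model. Simultaneously, $d$ adds $\sum_jw_{f,j}a_{dj}(\boldsymbol y_j-\boldsymbol y_d)/\mu_d$, and it then broadcasts its model to its clients.

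In each coordinate this step is $y\leftarrow(\mathbf I-W_f)y$, where $W_f$ is self-adjoint and
$$0\le\langle x,W_fx\rangle=\sum_{j\in\mathcal N_d}w_{f,j}a_{dj}(x_d-x_j)^2\le\|x\|^2. \tag{1}$$
We study two rules for the weights.

**Rule A** ($0<\theta\le1\le R$). All neighbors receive the same weight $w_f$, with
$$\theta|I_f|/T_d\le w_f\le\theta\min\{1,R|I_f|/T_d\}.$$
This covers the constant weight $\theta$ when iteration lengths lie in $[T_d/R,T_d]$. With $R=1$, it covers the weight $\theta|I_f|/T_d$ on every schedule.

**Rule B** ($0\le\beta\le2$). Let $\alpha_{f,j}$ be the time since $j$ began its current iteration, and set
$$w_{f,j}=\omega_{f,j}^{\beta},\qquad\omega_{f,j}=\min\{1,|I_f|/\alpha_{f,j}\},$$
with $\omega_{f,j}=1$ if $\alpha_{f,j}=0$. Power-law discounts come from [10], and the experiments of [1] use a harmonic one. Unlike [1], we measure staleness in time and normalize on each link separately.

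To treat both rules together, we use the following notation.

| | $c_{dj}(t)$ | $\lambda(t)$ | $\lambda$ | $\Gamma$ |
|---|---|---|---|---|
| Rule A | $1/T_d+1/T_j$ | $\lambda_+$ | $\lambda_+$ | $1/\theta+\theta RK^2$ |
| Rule B | $1/\max\{s_d(t),s_j(t)\}$ | $\lambda_-(t)$ | $\lambda_-$ | $H^{\lvert1-\beta\rvert}K$ |

Let $\Phi(t,s)$ be the ordered product of the matrices $\mathbf I-W_f$ with $s<t_f\le t$. The *consensus time* is
$$T_{\rm con}=\inf\{t:\ \|\Phi(s+t,s)\Pi\|\le1/2\text{ for all }s\ge0\},$$
and the price is $\lambda T_{\rm con}$.

## IV. Convergence Analysis

The loss functions satisfy the assumptions of [1].

**Assumption 1.** Each $F_i$ is $L$-smooth and $\|\nabla F_i-\nabla F\|\le\kappa$. Given the past, each stochastic gradient is unbiased with variance at most $\sigma^2$.

We first study one coordinate. At event $f$, an arbitrary number $b_f$ is added to $y_d$ and then $\mathbf I-W_f$ is applied. Only finitely many $b_f$ are nonzero. Put $x=\Pi y$, and let $x_f$ be its value between the addition and the mixing. The *states during* a closed interval include all intermediate values at the events in it.

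Let $r_f$ be the difference between the largest and smallest values of $x_d$ during $I_f\cap[0,\infty)$. Define
$$X=\int_0^\infty\|x\|^2dt,\qquad E=\int_0^\infty\sum_{\{d,j\}}c_{dj}(t)a_{dj}(x_d-x_j)^2dt,\qquad S=\sum_f\langle x_f,W_fx_f\rangle,$$
$$U=\sum_f\frac{\mu_db_f^2}{|I_f|},\qquad Y=\sum_f\mu_d|I_f|\sup_{I_f\cap[0,\infty)}x_d^2,\qquad \Omega_0=\sum_f\mu_dr_f^2,$$
$$B=\|x(0)\|^2+\sqrt{UY}+\Gamma HU.$$
Note that $X\le Y$.

All these quantities are finite. Indeed, the mixing matrices are stochastic, with positive diagonals and with nonzero entries bounded below. Every window of length $H$ uses every link and contains boundedly many events. Products over windows of length $DH$ are therefore entrywise bounded below, so $x$ decays exponentially at some rate.

**Lemma 1.** (a) $S\le2B$.

(b) For each server $j$, let $\mathcal J_j$ be a family of closed subintervals of $[0,\infty)$ of length at most $3H$, covering each point $O(1)$ times. Suppose each interval contains $O(1)$ events of $j$, and that within it the weights used on any one link of $j$ sum to at most $\Lambda$. Then, with TV denoting total variation,
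$$\sum_j\sum_{J\in\mathcal J_j}\mu_j\mathrm{TV}_J(x_j)^2\lesssim\Lambda S+HU.$$

*Proof.* (a) An addition raises $\|x\|^2$ by at most $2\mu_d|b_fx_d|+\mu_db_f^2$. These terms sum to at most $2\sqrt{UY}+HU$. By (1), a mixing step lowers $\|x\|^2$ by at least $\langle x_f,W_fx_f\rangle$.

(b) The coordinate $x_j$ moves for three reasons.

First, a use of link $\{j,l\}$ with weight $w$ moves it by $(wa_{jl}/\mu_j)|x_j-x_l|$. The coefficients $wa_{jl}/\mu_j$ sum to at most $\Lambda/2$ within $J$. By Cauchy–Schwarz, as in [6, Lemma 5.1], these moves contribute $O(\Lambda S)$ in total.

Second, the additions at $j$ contribute $O(\sum_f\mu_db_f^2)=O(HU)$.

Third, the mean of $y$ moves. Since $\sum_{t_f\in J}\mu_d|I_f|\le4H$, we have
$$\Big(\sum_{t_f\in J}\mu_d|b_f|\Big)^2\le4H\sum_{t_f\in J}\frac{\mu_db_f^2}{|I_f|}.$$
Summing over $J$, and over $j$ with weights $\mu_j$, again gives $O(HU)$. ∎

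The dissipation $S$ sees a link only when it is used, while $E$ sees it at all times. Between two uses, faster neighbors may move its endpoints up to order $H$ times. The next two lemmas control this effect.

**Lemma 2.** Under Rule A, $E+\Omega_0\lesssim\Gamma B$.

*Proof.* Extend $x$ to $\mathbb R$ by $x(-t)=x(t)$. Define the quadratic forms
$$Q_d(u)=\sum_ja_{dj}(u_d-u_j)^2,\qquad q_d(u)=\mu_du_d^2+\sum_ja_{dj}u_j^2.$$
Then $Q_d\le2q_d$ and $\sum_dq_d(u)\le\frac32\|u\|^2$. For a path $u:\mathbb R\to\mathbb R^D$, put
$$N(u)=\iint_{\mathbb R^2}\frac{\|u(t)-u(s)\|^2}{1+(t-s)^2}\,ds\,dt,\qquad V(u)=\sum_{\ell\in\mathbb Z}\|v_\ell\|^2,\qquad\Omega(u)=\sum_f\sup q_d(\xi-\xi').$$
Here $v_\ell$ is the vector of total variations of the coordinates of $u$ on $[\ell-1,\ell+2]$. The supremum is over states $\xi,\xi'$ of $u$ during $I_f$.

*Step 1: an oscillation inequality.* We claim that
$$\Omega(u)\lesssim KN(u)+V(u). \tag{2}$$
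Let $\xi$ be a state at a time $t^*\in I_f$. Halve $I_f$ repeatedly, obtaining $I_f=J_0\supset\dots\supset J_r\ni t^*$, and stop as soon as $|J_r|\le1$. Then $r\le K$. Let $\bar u_l$ be the mean of $u$ on $J_l$. Cauchy–Schwarz and Jensen's inequality give
$$q_d(\bar u_0-\bar u_r)\le K\sum_{l<r}\frac2{|J_l|^2}\iint_{J_l^2}q_d(u(t)-u(s))\lesssim K\iint_{I_f^2}\frac{q_d(u(t)-u(s))}{1+(t-s)^2}.$$
The last step sums a geometric series, because a pair $(s,t)$ occurs only in terms with $|J_l|\ge\max\{1,|t-s|\}$. Also $q_d(\bar u_r-\xi)\le q_d(v_{\lfloor t^*\rfloor})$.

Now compare both $\xi$ and $\xi'$ with $\bar u_0$. The iterations of one server have disjoint interiors, and at most three of them meet a given $[\ell,\ell+1)$. Summing over iterations and then over servers proves (2).

*Step 2: a bound on $N=N(x)$.* We test the dynamics against a smoothed Hilbert transform of $x$, adapting an idea of Kaplan [13] for parabolic equations. By Plancherel's theorem,
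$$N=\frac1{2\pi}\int\rho(\nu)\|\hat x(\nu)\|^2d\nu,\qquad\rho(\nu)=2\pi(1-e^{-|\nu|})\le2\pi\min\{1,|\nu|\}.$$
Define $z$ by $\hat z(\nu)=\rho(\nu)\hat x(\nu)/(\mathrm i\nu)$. This path is real and odd, lies in the Sobolev space $H^1(\mathbb R)$, and satisfies $\Pi z=z$. Plancherel's theorem also gives
$$\int\langle x,z'\rangle=N,\qquad N(z)\le4\pi^2N,\qquad V(z)\le9\int\|z'\|^2\le18\pi N,$$
and $\int q(z)\le4\pi^2\int q(x)$ for every nonnegative quadratic form $q$. By (2), $\Omega(z)\lesssim KN$.

Comparing $z(t_f)$ with $z(t)$ and averaging over $t\in I_f$, we obtain
$$\sum_fw_fQ_d(z(t_f))\le2\theta R\sum_d\int\frac{Q_d(z)}{T_d}+4\theta\,\Omega(z)\lesssim\theta(RE+KN),$$
$$\sum_f\mu_d|I_f|z_d(t_f)^2\le2\int\|z\|^2+2H\Omega(z)\lesssim X+HKN.$$
At event $f$, the path $x$ jumps by $b_f\Pi e_d-W_fx_f$, where $e_d$ is the $d$-th unit vector. Integration by parts and the oddness of $z$ give
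$$N=2\sum_f\big(\langle W_fx_f,z(t_f)\rangle-\mu_db_fz_d(t_f)\big).$$
By Cauchy–Schwarz, $N\lesssim\sqrt{\theta S(RE+KN)}+\sqrt{U(X+HKN)}$. Absorbing $N$ yields
$$N\lesssim\sqrt{\theta RSE}+\theta KS+\sqrt{UX}+HKU. \tag{3}$$

*Step 3: conclusion.* Lemma 1(b) with $\Lambda=8$, together with the reflection, gives $V(x)\lesssim S+HU$. We have $K\le\Gamma$, $X\le Y$ and $S\le2B$. Hence (2) and (3) give
$$\Omega_0\le\Omega(x)\lesssim\sqrt{\Gamma BE}+\Gamma B.$$
Finally, compare $x(t)$ with $x_f$ on $I_f$ and use $|I_f|/T_d\le w_f/\theta$:
$$E\le\sum_f\frac1{T_d}\int_{I_f}Q_d(x)\le\frac{2S}\theta+4\Omega(x)\lesssim\sqrt{\Gamma BE}+\Gamma B.$$
Thus $E\lesssim\Gamma B$, and the bound on $\Omega_0$ follows. ∎

**Lemma 3.** Under Rule B, $E+\Omega_0\lesssim\Gamma B$.

*Proof.* Since $1/H\le\omega_{f,j}\le1$, the numbers $w_{f,j}$ and $\omega_{f,j}$ are within a factor $H^{|1-\beta|}$ of each other.

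Fix an iteration of $j$ that starts at time $s$. Let $u_1<\dots<u_r$ be the event times of a neighbor within it. For $3\le l<r$, the event at $u_l$ has
$$\omega=\frac{u_l-u_{l-1}}{u_l-s}\le\ln\frac{u_l-s}{u_{l-1}-s}.$$
As $u_2-s\ge1$, the $r$ values of $\omega$ sum to at most $3+\ln H$. We may therefore apply Lemma 1(b) to the iterations of each server with $\Lambda\lesssim\Gamma$. This gives $\Omega_0\lesssim\Gamma B$.

Next fix a link $\{d,j\}$. Cut time into the pieces $J=I_f\cap I_{f'}\cap[0,\infty)$ of positive length, where $f$ belongs to $d$ and $f'$ to $j$. Suppose event $f$ is processed before $f'$; the other case is symmetric. Then $x_f$ is a state during both iterations and $\alpha_{f,j}\le|I_{f'}|$. Hence $c_{dj}|J|\le\omega_{f,j}$ on $J$, and
$$\int_Jc_{dj}(x_d-x_j)^2\le3\omega_{f,j}(x_{f,d}-x_{f,j})^2+3\frac{|J|}{|I_f|}r_f^2+3\frac{|J|}{|I_{f'}|}r_{f'}^2.$$
Distinct pieces end with distinct events. Multiplying by $a_{dj}$ and summing gives $E\lesssim H^{|1-\beta|}S+\Omega_0\lesssim\Gamma B$. ∎

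These lemmas give the main upper bound. Put $T_*=\Gamma(1/\lambda+H)$.

**Theorem 1.** Consider either rule, on any network and schedule.

(i) There is a universal $c>0$ such that
$$\|\Phi(t,s)\Pi\|\le2\exp\Big(-\frac c\Gamma\int_s^t\lambda(u)\,du\Big).$$
In particular, $\lambda T_{\rm con}\lesssim\Gamma$.

(ii) If $x(0)=0$ and all $t_{d,0}=0$, then $Y\lesssim T_*^2U$.

*Proof.* (i) Move the time origin to $s$ and take all $b_f=0$. Then $\|x\|$ is non-increasing, so
$$\|x(t)\|^2\int_s^t\lambda(u)\,du\le E\le C\Gamma\|x(s)\|^2$$
for a universal $C$. The norm therefore halves on every interval over which $\lambda(u)$ integrates to $4C\Gamma$.

(ii) We have $Y\le2X+2H\Omega_0$ and $X\le E/\lambda$. Hence $Y\lesssim T_*B\le T_*\sqrt{UY}+T_*^2U$, and we absorb $Y$. ∎

We now return to training. Let $\bar{\boldsymbol y}=\sum_d\mu_d\boldsymbol y_d$.

**Theorem 2.** Let Assumption 1 hold. Let all servers start at $t_{d,0}=0$ from $\boldsymbol y_0$, with $F(\boldsymbol y_0)-\inf F\le\Delta$. Fix any schedule and step counts with $h_i|I_f|\le\tau_{i,f}\le\gamma|I_f|/\eta_i$, so that $h_i>0$ is a lower bound on the speed of client $i$. There is a universal $c>0$ such that, under either rule and for $\gamma\le c/(LT_*)$,
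$$\frac1T\int_0^T\mathbb E\|\nabla F(\bar{\boldsymbol y}(t))\|^2dt\lesssim\frac\Delta{\gamma T}+\gamma L\sigma^2\sum_i\frac{m_i^2}{h_i}+\gamma^2L^2T_*^2(\sigma^2+\kappa^2).$$

*Proof.* For client $i$, divide each $I_f$ into $\tau_{i,f}$ equal slots, one for each step. On a slot, let $\boldsymbol u_i(t)$ be the query point and $\boldsymbol\zeta_i(t)$ the gradient noise. Put
$$\phi_i=\|\nabla F_i(\boldsymbol u_i)\|+\|\boldsymbol\zeta_i\|,\qquad G=\int_0^T\sum_im_i\mathbb E\phi_i^2\,dt.$$
We use a virtual iterate $\boldsymbol v$, in the spirit of [16]. It starts at $\boldsymbol y_0$ and moves with velocity $-\gamma\sum_im_i\nabla F_i(\boldsymbol u_i)$. At the end of a slot of client $i$ of length $\ell$, it jumps by $-\gamma m_i\ell\boldsymbol\zeta_i$. Define
$$A=\int_0^T\mathbb E\|\nabla F(\boldsymbol v)\|^2dt,\qquad Z=\int_0^T\mathbb E\Big[\|\boldsymbol v-\bar{\boldsymbol y}\|^2+\sum_im_i\|\boldsymbol v-\boldsymbol u_i\|^2\Big]dt.$$

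Reveal the noises in the order in which their slots end. The jumps are then martingale differences, and $\ell\le1/h_i$. Smoothness and the inequality $-2\boldsymbol a^\top\boldsymbol b\le-\|\boldsymbol a\|^2+\|\boldsymbol a-\boldsymbol b\|^2$ give
$$A\le\frac{2\Delta}\gamma+L^2Z+\gamma L\sigma^2T\sum_i\frac{m_i^2}{h_i}. \tag{4}$$

To bound $Z$, let $s$ be the start of the iteration that client $i\in\mathcal C_d$ is running at time $t$. Evaluate the server models at that broadcast, and split $\boldsymbol v(t)-\boldsymbol u_i(t)$ into three terms.

- Mixing preserves $\bar{\boldsymbol y}$, which therefore receives the increments of $\boldsymbol v$ with delay at most $H$. So $\|\boldsymbol v(t)-\bar{\boldsymbol y}(s)\|\le\gamma\sum_lm_l\int_{(t-2H)_+}^t\phi_l$. The same bound holds for $\|\boldsymbol v(t)-\bar{\boldsymbol y}(t)\|$. These contribute $O(\gamma^2H^2G)$.
- Since $\eta_i\le\gamma\ell$, we have $\|\boldsymbol y_d(s)-\boldsymbol u_i(t)\|\le\gamma\int_s^t\phi_i$. This also contributes $O(\gamma^2H^2G)$.
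- The term $\bar{\boldsymbol y}(s)-\boldsymbol y_d(s)$ contributes $O(\mathbb EY)$, summed over coordinates, where we set $\boldsymbol b_f=0$ after time $T$. By Jensen's inequality, the corresponding sum of $\mathbb EU$ is at most $\gamma^2G$.

Theorem 1(ii) thus gives $Z\lesssim\gamma^2T_*^2G$. Assumption 1 gives $G\lesssim T(\sigma^2+\kappa^2)+L^2Z+A$. For small $c$, it follows that
$$L^2Z\lesssim\gamma^2L^2T_*^2\big(T(\sigma^2+\kappa^2)+A\big).$$
Insert this into (4), absorb $A$, and use $\int_0^T\mathbb E\|\nabla F(\bar{\boldsymbol y})\|^2\le2A+2L^2Z$. ∎

**Remark 1.** With $\gamma$ tuned, the average in Theorem 2 is at most $\epsilon^2$ after time
$$O\Big(L\Delta\Big[\frac{\sigma^2}{\epsilon^4}\sum_i\frac{m_i^2}{h_i}+\frac{T_*(\sigma+\kappa)}{\epsilon^3}+\frac{T_*}{\epsilon^2}\Big]\Big).$$
For equal $m_i$, the leading term is that of the spanning-tree method of [9]. We have $T_*=O(K(1/\lambda+H))$ both for Rule A with $\theta=1/K$, $R=1$, and for Rule B with $\beta=1$. Up to the factor $K$, the slowest deadline is only added to the relaxation time of the network.

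For example, take a uniform ring in which pairs of servers with deadline $H$ are separated by $H$ servers with deadline $1$. The inverse link rates sum to $O(D)$, so $T_*=O(KD^2)$. Synchronous gossip needs time of order $HD^2$.

## V. Worst-Case Results

### A. Setup

Our examples have maximum degree at most four, with $\mu_d=1/D$ and $a_{dj}=1/(8D)$. Then
$$W_f=\sum_{j\in\mathcal N_d}p_{f,j}(e_d-e_j)(e_d-e_j)^\top,\qquad p_{f,j}=w_{f,j}/8.$$
The rule of [1] has the same form with
$$p_{f,j}=\frac{\psi(\delta_j)}{\sum_{l\in\mathcal N_d\cup\{d\}}\psi(\delta_l)}. \tag{5}$$
Here $\psi>0$ is non-increasing, and $\delta_j$ counts the events in the network since the last event of $j$. (We read the numerator in [1] as the neighbor's discount, which makes the matrix stochastic.) We write $|\cdot|$ for the Euclidean norm.

To show that mixing is slow, we build a reference path that stays far from consensus and that the true process must follow.

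**Lemma 4.** Suppose $0\preceq W_f\preceq(2-\chi)\mathbf I$ with $0<\chi\le1$. Let a path $g$ change at each event from $g_f$ to $g_f+W_fu_f$. Then
$$\|\Phi(t,s)g(s)-g(t)\|^2\le\frac1\chi\sum_{s<t_f\le t}\langle g_f+u_f,W_f(g_f+u_f)\rangle.$$

*Proof.* An event maps the error $e$ to $(\mathbf I-W_f)e-W_f(g_f+u_f)$. For an eigenvalue $\nu\in[0,2-\chi]$ and real $a,b$,
$$((1-\nu)a-\nu b)^2\le\big((1-\nu)^2+\chi\nu\big)\big(a^2+\nu b^2/\chi\big)\le a^2+\nu b^2/\chi.$$
Sum over an eigenbasis and over the events. ∎

Rules A and B allow $\chi=1$. In our examples, any *transfers* $\varphi_{f,j}$ from $d$ to its neighbors have the form $W_fu_f$: take $u_{f,d}=0$ and $u_{f,j}=\varphi_{f,j}/p_{f,j}$. Define the *cost* of one use of a link as
$$p_{f,j}(g_{f,d}-g_{f,j})^2+\varphi_{f,j}^2/p_{f,j}.$$
Suppose $g$ returns to $g(0)$ at all multiples of a time $P$, at cost at most $\mathcal K$ per period. After $r$ periods, the squared Euclidean error is at most $2r\mathcal K/\chi$. The disagreement has not halved while this is below $|\Pi g(0)|^2/4$. Therefore
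$$T_{\rm con}\ge P\Big(\frac{\chi|\Pi g(0)|^2}{8\mathcal K}-1\Big). \tag{6}$$

### B. Results

We first show that the logarithm for periodic deadlines is necessary.

**Theorem 3.** (i) Under Rule A, $\lambda_+T_{\rm con}\ge1/(4\theta R)$ on every network and schedule.

(ii) For all sufficiently large $H$ and every constant weight $\theta\in(0,1]$, some periodic instance has $\lambda_+T_{\rm con}\gtrsim\log H$.

*Proof.* (i) Apply Lemma 4 to the constant path $g=\Pi g$ that attains $\lambda_+$. Average the bound on $(s,s+t]$ over $s\in[0,M]$ and let $M\to\infty$. The upper limit is at most $\theta Rt\lambda_+\|g\|^2$. If $t<1/(4\theta R\lambda_+)$, some $s$ therefore has $\|\Phi(s+t,s)g\|>\|g\|/2$.

(ii) By (i), we may assume $\theta\ge1/K$. Put $q=\lceil1/\theta\rceil$ and $p=\theta/8$, so that $1/8\le pq\le1/4$. Let $k$ be the largest integer with $6q4^k\le H$. Then $k\gtrsim\log H$.

*Network and schedule.* Take two complete binary trees of height $k$. Give each leaf one pendant child, and join corresponding pendants of the two trees. A tree vertex of height $i$ has its events at the multiples of $2^i$.

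To schedule the pendants, give each internal vertex $v$ a coefficient $\nu_v(t)$, initially zero, and define *tours* recursively. The tour of a leaf is a wait of length $q$. The tour of a vertex $v$ of height $j\ge1$ has five parts:

1. Move $\nu_v$ from $0$ to $1$.
2. Tour the left child.
3. Move $\nu_v$ from $1$ to $-1$.
4. Tour the right child.
5. Move $\nu_v$ from $-1$ to $0$.

Each move is linear and lasts $q4^j$. By induction, the tour lasts between $q4^j$ and $6q4^j$. Let $P\le H$ be the duration of the root's tour, which is repeated forever, simultaneously in both trees. Each pendant has period $P$, with its event in the middle of its leaf's tour.

*Spectral gap.* Let $\mathcal E(x)=\sum_{\{d,j\}}(1/T_d+1/T_j)(x_d-x_j)^2$. For a link $e$ within a tree, let $i(e)$ be the height of its upper endpoint and $\nabla_ex$ the difference across it. Cauchy–Schwarz along the path from a vertex $u$ to its root gives
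$$(x_u-x_{\rm root})^2\le2\sum_e2^{k-i(e)}(\nabla_ex)^2.$$
Link $e$ lies on at most $2^{i(e)+1}$ such paths and has rate at least $2^{-k}$. So $\sum_u(x_u-x_{\rm root})^2\lesssim4^k\mathcal E\le P\mathcal E$ in each tree, pendants included. The $2^k$ joining links have rate $2/P$, which then gives $2^k(x_{\rm root}-x_{{\rm root}'})^2\lesssim P\mathcal E$. Hence $\lambda_+\gtrsim1/P$.

*Reference path.* Let $\mathbf h_v$ be $1$ on the left subtree of $v$, $-1$ on its right subtree, and $0$ elsewhere, with pendants included in the subtrees. On the first tree put
$$\bar g(t)=\mathbf 1-\frac1k\sum_v\nu_v(t)\mathbf h_v,$$
and on the second tree take its negative. During a leaf's tour, all $k$ of its ancestors have $\nu_v\mathbf h_v=1$ at that leaf. Thus $\bar g$ vanishes on a pendant and on both its neighbors whenever the pendant has an event.

A move of $\nu_v$ at height $j$ can be realized by transfers below $v$, because $\mathbf h_v$ sums to zero. A link with $i(e)=i\le j$ must carry at most $2^{i+2}/k$. Split this amount equally among the $q4^j2^{-i}$ events of its upper endpoint during the move. Each transfer is then at most $4\varepsilon_i$, where $\varepsilon_i=4^{i-j}/(qk)$.

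The resulting path $g$ equals $\bar g$ between moves. During a move, they differ only at $v$ and below it, by $O(\varepsilon_i)$ at height $i$ and by $O(\varepsilon_0)$ at pendants.

*Cost.* Events of pendants cost nothing. In a move at height $j$, there are $O(2^{j-i})$ affected links at height $i$, where we count the link above $v$ with $i=j$. Each is used $O(q4^j2^{-i})$ times. The transfers and the differences $g-\bar g$ therefore cost
$$O\Big(\sum_{i\le j}2^{j-i}\,q4^j2^{-i}\,\frac{\varepsilon_i^2}p\Big)=O\Big(\frac1{k^2}\sum_{i\le j}2^{2i-j}\Big)=O(2^j/k^2).$$
Within a tree, $\mathbf h_v$ differs only across the two links below $v$. These are used $O(q2^j)$ times during the tour of $v$. The differences of $\bar g$ on them cost $O(pq2^j/k^2)=O(2^j/k^2)$.

Each tree has $2^{k-j}$ vertices of height $j$, so $\mathcal K\lesssim2^k/k$. Since $|\Pi g(0)|^2=D\ge2^k$, inequality (6) gives $T_{\rm con}\gtrsim kP$. ∎

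For dynamic speeds, a single network and schedule is slow for every exponent other than $\beta=1$.

**Theorem 4.** (i) Fix $\beta\in[0,2]\setminus\{1\}$. For all sufficiently large $H$, there is an instance with equal deadlines on which Rule B has
$$\lambda_-T_{\rm con}\gtrsim H^{|1-\beta|}/\log^4H.$$

(ii) If $\inf\psi>0$, rule (5) has $\lambda_-T_{\rm con}\ge c_\psi H/\log^4H$ on the same instance, for some $c_\psi>0$ and all large $H$.

(iii) If $\inf\psi=0$, rule (5) has unbounded price already for $H=1$. For the choice $\psi(\delta)=1/(2(\delta+1))$ of [1], the price can be $\Omega(D)$.

*Proof.* Let $n=2^k$ be the largest power of two with $2n\le H$.

*Network and schedule.* For each level $j=0,\dots,k$, divide $[0,n]$ into dyadic intervals of length $2^j$. Give each interval $2^{j+1}$ servers, called *hubs*. Each hub has a virtual position that bounces at unit speed between the ends of its interval, with one hub for each integer phase. In each step $(r-1,r]$, every unit cell is then crossed by exactly one upward and one downward hub of each level.

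Hubs of consecutive levels are *together* in a step if they cross the same cell in the same direction. The two level-0 hubs of a cell are always together.

For $j\ge1$, a hub of level $j$ and its partner of level $j-1$ separate only at the midpoint of the larger interval. Each of them reaches that point every $2^j$ steps, and both motions repeat after $2^{j+1}$ steps. So every hub has exactly two partners in each adjacent level. A pair is together for $2^j$ steps, is apart for $2^j$ steps, and meets again where it separated.

Join every pair that is ever together by a path with two new interior servers, called *ports*. Then $D=\Theta(nk)$, all degrees are at most four, and at least a fifth of the servers are hubs. Hubs have events at all integer times. Both ports of a pair have events at the end of each step in which the pair is together. The schedule repeats after $P=2n$, and we extend it periodically to negative times. We set every deadline to $P$.

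*Spectral gap.* Fix a step, and assign each port to the cell of its adjacent hub. The servers of a cell span a tree with $O(k)$ vertices. It consists of an upward and a downward column joined at level 0, with the remaining ports attached as leaves.

Let $\mathcal E(x)=\sum_{\{d,j\}}(x_d-x_j)^2$, and let $\xi_i$ be the value of $x$ at a fixed level-0 hub of cell $i$. Cauchy–Schwarz within these disjoint trees gives
$$\sum_u(x_u-\xi_{{\rm cell}(u)})^2\lesssim k^2\mathcal E,\qquad\sum_{u\text{ hub of level }k}(x_u-\xi_{{\rm cell}(u)})^2\lesssim k\mathcal E.$$
Each of the $2n$ hubs of level $k$ visits all cells equally often. Averaging the second bound over a period therefore gives $\sum_i(\xi_i-\bar\xi)^2\lesssim k\mathcal E$, where $\bar\xi$ is the mean of the $\xi_i$. With the first bound, $\sum_u(x_u-\bar\xi)^2\lesssim k^2\mathcal E$. Hence
$$\lambda_-\gtrsim1/(Pk^2). \tag{7}$$

*Reference paths.* At integer times, let the value of $g$ at a hub be its position. For the ports we use two variants.

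- In the first, every port has the value of its adjacent hub.
- In the second, a port follows its hub while the pair is together, and otherwise stays *parked* at the point of separation.

Both paths have period $P$. The hubs are spread evenly over $[0,n]$, so $|\Pi g(0)|^2\gtrsim Dn^2$.

In each step, the moving servers of a cell form a tree with $O(k)$ vertices. Half of them gain $1$ and half lose $1$. Transfers of size $O(k)$ along the tree realize this change. We perform them at the end of the step, at a port's event if the pair is together, and at the hub's event otherwise. During these events each value changes by $O(k)$, so the difference across each tree link is $O(k)$.

*Cost.* In the first variant, only tree links are used. If all $p_{f,j}\ge p$, a step costs $O(Dk^2/p)$. For $\beta<1$ we may take $p=(2n)^{-\beta}/8$, so a step costs $O(Dk^2n^\beta)$.

For $\beta>1$ we use the second variant. All transfers then occur at events of ports. These have $w_{f,j}=1$, since neither neighbor's staleness exceeds the port's iteration length. So the tree links cost $O(Dk^2)$ per step. Every other link in use joins a hub to a parked port, of some staleness $1\le\alpha\le n$. Its weight is $\alpha^{-\beta}$ and the difference across it is $O(\alpha+k)$. Its cost is thus $O(k^2n^{2-\beta})$.

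In both cases $\mathcal K\lesssim Dk^2n^{2-|1-\beta|}$. Together with (6) and (7), this proves (i).

(ii) All nonzero entries of the mixing matrix, including the whole diagonal, are at least $p=\inf\psi/(5\psi(0))$. Hence $W_f\preceq(2-2p)\mathbf I$. The first variant has $\mathcal K\lesssim nDk^2/p$. Apply (6) with $\chi=p$, and then (7).

(iii) Take two 3-regular expanders [17], with vertices $u_1,\dots,u_n$ and $v_1,\dots,v_n$. Join $u_i$ to $v_i$ by a path $u_i,u_i',v_i',v_i$. At each integer time, process one event of every server, in the order
$$u_1,u_1',\dots,u_n,u_n',\ v_1,v_1',\dots,v_n,v_n'.$$
Then $H=1$. Expansion controls the variance within each copy, and the $n$ paths control the difference of their means, so $\lambda_-\gtrsim1$.

From the second round on, an event of $u_i'$ finds $u_i$ with staleness at most $1$ and $v_i'$ with staleness at least $n$. The same holds with the two sides exchanged. So every use of a middle link has $p_{f,j}\le\varrho:=\psi(n)/\psi(1)$.

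Start after the first round, with value $1$ on one side and $-1$ on the other. All values stay in $[-1,1]$, and the mean of each side moves by at most $2\varrho$ per round. Therefore $T_{\rm con}\ge1/(4\varrho)-1$, which gives both claims. ∎

**Remark 2.** Servers that finish early can slow consensus almost exponentially. Consider the instance of Theorem 4(i) with the constant weight $w=1$. If each server keeps only one event per period, Theorem 1 applies with $H=1$ after rescaling time, and consensus takes $O(\log^2D)$ deadlines. With all events it takes $\Omega(D/\log^3D)$ deadlines. Holroyd [15] gave small examples in which extra updates delay the mixing of Markov chains. The logarithm in Theorem 3 is reminiscent of the one for cyclic Kaczmarz sweeps [14], where all update frequencies are equal.

**Remark 3.** With the weight $w_f=|I_f|/(KT_d)$, Theorems 1 and 3(i) give $T_{\rm con}=\Theta(K/\lambda_+)$ on every network and schedule. The gap $\lambda_+$ is concave in the rates $1/T_d$. For a given $H$ and a linear budget on these rates, a semidefinite program as in [2] therefore finds deadlines that minimize this rule's consensus time up to a universal constant.

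## VI. Conclusions

We determined the price of the heterogeneity gap for asynchronous inter-cluster aggregation. It is $\Theta(\log H)$ for the best constant weight under periodic deadlines. Under dynamic speeds it is $H^{|1-\beta|}$, up to logarithms, for a per-link staleness discount of exponent $\beta$. The harmonic discount therefore gives SD-FEEL a wall-clock guarantee that depends on the speed-weighted spectral gap with only a logarithmic loss.

Our lower bounds concern the consensus time of these mixing rules, and we do not claim that Theorem 2 is minimax optimal among all training algorithms. The exact logarithmic factors for Rule B, and the extension to exchanges with message delays, remain open.

## References

[1] Y. Sun, J. Shao, Y. Mao, and J. Zhang, "Asynchronous semi-decentralized federated edge learning for heterogeneous clients," arXiv:2112.04737, 2021.

[2] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, 2006.

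[3] M. Even, H. Hendrikx, and L. Massoulié, "Asynchrony and acceleration in gossip algorithms," arXiv:2011.02379, 2020.

[4] M. Even, H. Hendrikx, and L. Massoulié, "Asynchronous speedup in decentralized optimization," arXiv:2106.03585, 2021.

[5] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, 2009.

[6] T. Sauerwald and L. Zanetti, "Random walks on dynamic graphs: Mixing times, hitting times, and return probabilities," arXiv:1903.01342, 2019.

[7] X. Lian, W. Zhang, C. Zhang, and J. Liu, "Asynchronous decentralized parallel stochastic gradient descent," in *Proc. ICML*, 2018.

[8] M. Even, A. Koloskova, and L. Massoulié, "Asynchronous SGD on graphs: A unified framework for asynchronous decentralized and federated optimization," in *Proc. AISTATS*, 2024.

[9] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218, 2024.

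[10] C. Xie, S. Koyejo, and I. Gupta, "Asynchronous federated optimization," arXiv:1903.03934, 2019.

[11] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," in *Proc. NeurIPS*, 2020.

[12] A. Mahran, A. Maranjyan, and P. Richtárik, "Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity," arXiv:2605.13434, 2026.

[13] S. Kaplan, "Abstract boundary value problems for linear parabolic equations," *Ann. Scuola Norm. Sup. Pisa*, 1966.

[14] P. Oswald and W. Zhou, "Convergence analysis for Kaczmarz-type methods in a Hilbert space framework," *Linear Algebra Appl.*, 2015.

[15] A. E. Holroyd, "Some circumstances where extra updates can delay mixing," *J. Stat. Phys.*, 2011.

[16] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, 2017.

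[17] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, 2006.
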